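# An exponential lower bound for the degree of algebraic estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The likelihood equations of an algebraic statistical model can often be replaced by equations with fewer solutions, without loss of second-order efficiency. We show that this reduction has an exponential limit, even for smooth, identifiable models with a rational parametrization. For each $r$ we construct such a model with $3r+1$ parameters. Any fixed system of polynomial equations which yields a consistent estimator with values in this model has at least $2^r$ complex solutions for general data. The bound is attained locally by a second-order efficient estimator. The construction also gives unirational varieties of dimension $3r+1$ whose degree of irrationality is exactly $2^r$, and remains so after taking the product with any projective space.

## 1 Introduction

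When an estimate is found by solving polynomial equations completely, as in homotopy continuation, the cost is governed by the number of complex solutions. For the maximum likelihood estimator (MLE) this number is the ML degree [3], and the discrete models for which it is one are classified in [11].

Kobayashi and Wynn [12] observed that efficiency does not require the likelihood equations. For an algebraic curved exponential family they keep the equations of the model, and reduce the remaining estimating equations to degree two while preserving second-order efficiency. In their log marginal example this lowers the total degree from 500 to 32. They propose extending the theory of the ML degree to efficient estimators.

This paper asks how low the degree can be made for a model with a rational parametrization. There is some reason for optimism. Both examples of [12] have efficient estimators of degree one near a general point. So does every one-parameter model with a rational Fisher metric, however complicated its parametrization (Section 4).

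Our main result is that the least degree can nevertheless be exponential in the dimension $p$. For $p=3r+1$ we give explicit models on which every consistent algebraic estimator has degree at least $2^r$. The estimate is required to lie on the variety of the model. The equations may contain auxiliary unknowns and may depend polynomially on $N^{-1/2}$, where $N$ is the sample size. The rule for choosing a root is arbitrary. When the Fisher metric is rational, degree $2^r$ is attained near a general point by a second-order efficient estimator.

The closest earlier work concerns the *degree of irrationality* $\operatorname{irr}(Y)$, the least degree of a dominant rational map from $Y$ to a projective space of the same dimension; see [2] and the survey [4]. Yang [18] determined $\operatorname{irr}(Y\times\mathbb P^a)$ for very general hypersurfaces of large degree, but these have no rational parametrization. Chen and Stapleton [5] gave the first rationally connected varieties with unbounded degree of irrationality. These are Fano hypersurfaces, with a lower bound of order $\sqrt p$ which Fiammengo [9] has since improved. A Fano hypersurface has $\operatorname{irr}\le p$, so this class cannot give more than linear growth. Our varieties $Y_r$ are unirational and satisfy $\operatorname{irr}(Y_r\times\mathbb P^a)=2^r$ for all $a$. We know of no earlier superlinear lower bound for rationally connected complex varieties, and of no unbounded one for unirational varieties.

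Several ingredients of the proof are borrowed. The use of conics and quadrics to remove the ramification of a symbol goes back to Artin and Mumford [1] and Colliot-Thélène and Ojanguren [6]; see [7] for recent constructions with products. Detecting such a symbol through a degeneration in which the fibration acquires a section is due to Schreieder [16], [17]. Separating the points of a fibre by traces of differential forms is the method of [2], and was combined in [5] with Kollár's reduction to positive characteristic [13]. There the bound cannot exceed the characteristic. We work 2-adically, with a large family of symbols modulo $2^r$, and so avoid this restriction.

Section 2 defines the degree of an estimator. Section 3 constructs the models and proves the lower bound, and Section 4 shows that it is attained. Section 5 gives Gaussian and multinomial examples. The facts needed from Milnor K-theory are collected in Appendix A.

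## 2 Algebraic models and the degree of estimators

In this section we fix the setting and turn consistency into an algebraic condition.

### 2.1 Models and estimators

Consider a regular, minimal exponential family with expectation parameter $\eta\in E\subset\mathbb R^d$. Let $X$ be the mean of the sufficient statistic over $N$ independent observations, and put $\epsilon=N^{-1/2}$. Then $(X-\eta)/\epsilon$ has a non-degenerate normal limit. This is the only statistical fact used in the lower bound.

Let $\mathcal V\subset\mathbb C^d$ be an irreducible variety of dimension $p$ defined over $\mathbb R$. A *model* is a non-empty open subset $\mathcal M$ of the non-singular real points of $\mathcal V$ in $E$. It may be arbitrarily small, but it is always Zariski dense in $\mathcal V$. An estimator $\hat\eta_N$ takes values in $\mathcal V$. It is *consistent* if $\hat\eta_N\to\eta$ in probability under every $\eta\in\mathcal M$.

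We call the estimator *algebraic of degree at most $m$* if there is an algebraic set $Z\subset\mathbb C^d\times\mathbb C\times\mathcal V$ with two properties.

- **(D1)** For all $(X,\epsilon)$ outside a proper algebraic subset of $\mathbb C^{d+1}$, at most $m$ points $\zeta$ satisfy $(X,\epsilon,\zeta)\in Z$.
- **(D2)** Under every $\eta\in\mathcal M$, the probability that $(X,N^{-1/2},\hat\eta_N)\in Z$ tends to one.

For example, take a polynomial system in any number of unknowns, with coefficients rational in $(X,\epsilon)$, which has $m$ isolated complex roots for general $(X,\epsilon)$. Suppose that $\hat\eta_N$ is a fixed rational function of $(X,\epsilon)$ and of one isolated root, chosen in any way. Then the degree is at most $m$: take for $Z$ the closure of the constructible set of all resulting triples with $\zeta\in\mathcal V$. This covers the estimating equations of [12], and also equations for the parameters of any rational parametrization.

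### 2.2 Consistency as an algebraic condition

A *correspondence of degree $m$* is an irreducible variety $Z\subset\mathbb C^{d+1}\times\mathcal V$ whose projection to $\mathbb C^{d+1}$ is dominant and generically finite of degree $m$. Let $Z'$ be the closure in $\mathcal V\times\mathbb C^d\times\mathbb C\times\mathcal V$ of
$$\{(\eta,w,\epsilon,\zeta)\mid \epsilon\ne0,\ (\eta+\epsilon w,\epsilon,\zeta)\in Z\}.$$
We call $Z$ *consistent* if $Z'$ contains
$$\Delta:=\{(\eta,w,0,\eta)\mid\eta\in\mathcal V,\ w\in\mathbb C^d\}.$$

**Lemma 1.** *If there is a consistent algebraic estimator of degree at most $m$, there is a consistent correspondence of degree at most $m$.*

*Proof.* Let $Z_1,\dots,Z_k$ be the components of $Z$ which dominate $\mathbb C^{d+1}$. By (D1) each has degree at most $m$. The other components lie over the zeros of a non-zero polynomial $Q(X,\epsilon)$. Fix $\eta\in\mathcal M$ and write
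$$Q(\eta+\epsilon w,\epsilon)=\epsilon^j\bigl(Q_0(w)+O(\epsilon)\bigr),\qquad Q_0\neq0.$$

Fix a real $w$ with $Q_0(w)\ne0$, and small neighbourhoods $B$ of $w$ and $B'$ of $\eta$. For all large $N$ the event
$$(X-\eta)/\epsilon\in B,\qquad \hat\eta_N\in B',\qquad (X,\epsilon,\hat\eta_N)\in Z$$
has positive probability, and $Q(X,\epsilon)\ne0$ on it. Hence $(\eta,w,0,\eta)$ belongs to the closed set $\bigcup Z_i'$. By Zariski density, first in $w$ and then in $\eta$, this set contains $\Delta$. Since $\Delta$ is irreducible, it lies in a single $Z_i'$. ∎

## 3 Models with no consistent estimator of low degree

### 3.1 The construction

Fix $r\ge1$ and put $n=2^r$ and $M=2rn+1$. Let $C$ be the set of $M$-th roots of unity. For $x=(x_0,\dots,x_{2r})$ define
$$f_\lambda(x)=\sum_{i=0}^{2r}\lambda^ix_i,\qquad H(x)=x_1\cdots x_{2r}\prod_{\lambda,c\in C}\bigl(f_\lambda(x)-c\bigr).$$
The polynomial $H$ has integer coefficients and degree $\delta=2r+M^2$. Put
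$$g_i(x)=H(x)^2+8x_0^{2\delta}x_{2i},$$
and let $Y_r\subset\mathbb C^{4r+1}$ be given by
$$y_i^2=x_{2i-1}z_i^2+g_i(x),\qquad i=1,\dots,r.\tag{1}$$

The $i$-th right-hand side has simple roots as a polynomial in $z_i$, and the others do not involve $z_i$. The right-hand sides are therefore independent modulo squares in $\mathbb C(x,z)$. It follows that $Y_r$ is irreducible of dimension $3r+1$, and that its projection to $(x,z)$ has degree $2^r$.

The variety has a rational parametrization by $x_0,x_2,\dots,x_{2r}$ and $s_1,t_1,\dots,s_r,t_r$:
$$x_{2i-1}=s_i^2,\qquad y_i=\frac{t_i^2+g_i(x)}{2t_i},\qquad z_i=\frac{t_i^2-g_i(x)}{2s_it_i}.\tag{2}$$
For positive parameters we have $y_i>0$, so the image consists of non-singular points. There (2) has the smooth inverse $s_i=\sqrt{x_{2i-1}}$, $t_i=y_i+s_iz_i$. Thus (2) defines a smooth, identifiable parametric model.

**Theorem 1.** *Let $\mathcal V$ be birational over $\mathbb C$ to $Y_r\times\mathbb C^a$ for some $a\ge0$. Then every consistent correspondence has degree at least $2^r$. Hence, on any model in $\mathcal V$, every consistent algebraic estimator has degree at least $2^r$.*

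The proof occupies Sections 3.2–3.5. We find $M^2$ symbols whose sums over the roots of any estimating equations vanish modulo $n$. If there are few roots, interpolation isolates the contribution of those which are 2-adically close to the true point. Their number is then divisible by $n$, and by consistency it is not zero.

### 3.2 Unramified symbols

We use the notation of Appendix A, where $\equiv$ denotes congruence modulo $n$. For $\lambda,c\in C$ put
$$\sigma_{\lambda,c}=\{x_1,\dots,x_{2r},f_\lambda-c\}\in K_{2r+1}(\mathbb C(Y_r)).$$

**Lemma 2.** *Let $\nu$ be a discrete valuation, trivial on $\mathbb C$, of a field containing $\mathbb C(Y_r)$. Then $\partial_\nu\sigma_{\lambda,c}\equiv0$.*

*Proof.* Write $\sigma=\sigma_{\lambda,c}$ and
$$(l_0,\dots,l_{2r+1})=(1,x_1,\dots,x_{2r},f_\lambda-c).$$
These form a basis of the polynomials of degree at most one in $x$. Every such polynomial therefore has valuation at least $v:=\min_i\nu(l_i)$. In the expansion
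$$x_0=c\,l_0-\sum_{i=1}^{2r}\lambda^il_i+l_{2r+1}\tag{3}$$
no coefficient is zero. If the $\nu(l_i)$ are all equal, they are zero and $\partial_\nu\sigma=0$. Assume they are not all equal.

*Case 1: $\nu(x_0)>v$.* Let $I=\{i\mid\nu(l_i)=v\}$ and choose $k\in I$. Symbols are alternating modulo $n$, and the families $(l_i/l_0)_{i\neq0}$ and $(l_i/l_k)_{i\ne k}$ differ by a unimodular monomial substitution. Hence
$$\sigma\equiv\pm\prod_{i\ne k}\{l_i/l_k\}.$$
Divide (3) by $l_k$ and reduce. This shows that the residues of the units $l_i/l_k$ with $i\in I\setminus\{k\}$, multiplied by non-zero constants, sum to one. Their symbol vanishes modulo $n$ by (K1), and $\partial_\nu\sigma$ is congruent to a multiple of it by (K2).

*Case 2: $\nu(x_0)=v$.* Put $h_i=H^2/(x_0^{2\delta}x_{2i})$. This is a product of positive powers of the quotients $l/x_0$, where $l$ runs through $1$ and all the linear factors of $H$. None of these quotients has negative valuation and at least one has positive valuation. So $\nu(h_i)>0$.

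By (1), the elements $x_{2i-1}z_i^2/y_i^2$ and $g_i/y_i^2$ sum to one, so their symbol is zero. Removing squares gives
$$\{x_{2i-1},\,x_{2i}(8+h_i)\}=\{x_{2i-1},\,g_i/x_0^{2\delta}\}\in2K_2.$$
Thus replacing every entry $x_{2i}$ of $\sigma$ by $x_{2i}(8+h_i)$ gives a multiple of $2^r$. The difference from $\sigma$ is a sum of symbols, each having some $8+h_i$ as an entry. That entry is a unit with residue $8$, and $\{8\}\equiv0$ because the residue field contains $\mathbb C$. By (K2), $\partial_\nu\sigma\equiv0$. ∎

### 3.3 A relation among the roots

Let $Z$ be a consistent correspondence of degree $m$, and regard $\mathbb C(Y_r)$ as a subfield of $\mathbb C(\mathcal V)$. Put
$$F=\mathbb C(X,\epsilon),\quad L=\mathbb C(Z),\quad \kappa=\mathbb C(\mathcal V)(w),\quad F'=\kappa(\epsilon),\quad L'=\mathbb C(Z'),$$
where $\kappa$ consists of functions of $(\eta,w)$. The substitution $X=\eta+\epsilon w$ makes $Z'$ birational to $\mathcal V\times Z$. Hence $L'=L\otimes_FF'$ has degree $m$ over $F'$.

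Since $Z'\supset\Delta$, the projection $\zeta:Z\to\mathcal V$ is dominant. It embeds $\mathbb C(\mathcal V)$ in $L$, and we mark the images with a hat. So $\hat x_i\in L$ is a coordinate of the estimate, and $x_i\in\kappa$ is the same coordinate of the true point.

Let $\nu_j$ be the extensions to $L'$ of the $\epsilon$-adic valuation of $F'$, with ramification indices $e_j$ and residue fields $\kappa_j$. Then
$$\sum_je_j[\kappa_j:\kappa]=m.\tag{4}$$
The local ring of $Z'$ along $\Delta$ contains $\kappa$, and its maximal ideal contains $\epsilon$ and every $\hat x_i-x_i$. A valuation dominating this ring must be one of the $\nu_j$, say $\nu_1$. Therefore
$$\nu_1(\hat x_i-x_i)>0,\qquad i=0,\dots,2r.\tag{5}$$

Lemma 2 and Lemma 5 of the appendix give $\operatorname{Nm}_{L/F}\hat\sigma_{\lambda,c}\equiv0$. Extend this relation to $F'$, multiply by $\{\epsilon\}$ and take the residue at $\epsilon=0$. By (K3),
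$$\sum_j\operatorname{Nm}_{\kappa_j/\kappa}\partial_{\nu_j}\bigl(\{\epsilon\}\,\hat\sigma_{\lambda,c}\bigr)\in nK_{2r+1}(\kappa)\qquad\text{for all }\lambda,c\in C.\tag{6}$$

### 3.4 Two 2-adic lemmas

For a complete discretely valued field $k$, let $k\{\{x\}\}$ consist of the series $\sum_{i\in\mathbb Z}u_ix^i$ with bounded coefficients and $u_i\to0$ as $i\to-\infty$. It is again a complete discretely valued field, with absolute value $\max_i|u_i|$; see [8, Part I, Section 1]. Define
$$\Omega=\bigcup_k k\{\{x_0\}\}\{\{x_1\}\}\cdots\{\{x_{2r}\}\},$$
where $k$ runs through the finite extensions of $\mathbb Q_2$ in $\overline{\mathbb Q}_2$, and $|2|=1/2$. The field $\Omega$ is algebraic over the complete field obtained for $k=\mathbb Q_2$. Its absolute value therefore extends uniquely to an algebraic closure $\bar\Omega$.

We embed $\kappa$ in $\Omega$ as follows. The subfield generated over $\mathbb C$ by $z$, $w$ and the $a$ extra coordinates has the cardinality of the continuum, so it embeds in $\overline{\mathbb Q}_2$. After multiplying the images of the $z_i$ by powers of 2, we may assume $|z_i|\le1/4$. Send each $x_i$ to the series variable $x_i$. Then $|H|=1$, and the right-hand side of (1) has the form $H^2(1+u)$ with $|u|\le1/8$. The binomial series gives a square root in $\Omega$, which we take as the image of $y_i$.

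Since $M$ is odd, distinct elements of $C$ are at distance one in $\Omega$.

The derivations $D_i=x_i\,\partial/\partial x_i$, for $0\le i\le 2r$, act on $\Omega$ term by term and satisfy $|D_iu|\le|u|$ there. They extend uniquely to commuting derivations of $\bar\Omega$. Define
$$\omega:K_{2r+1}(\bar\Omega)\to\bar\Omega,\qquad \omega\{u_0,\dots,u_{2r}\}=\det\bigl(D_iu_k/u_k\bigr)_{i,k}.$$
This is a well-defined homomorphism, because the columns belonging to $u$ and $1-u$ are proportional. The bound on the derivations gives
$$|\omega(\gamma)|\le|n|\qquad\text{for }\gamma\in nK_{2r+1}(\Omega).\tag{7}$$

For $u\in\Omega$ let $\operatorname{ct}(u)\in\overline{\mathbb Q}_2$ be the constant term of the series. Then $|\operatorname{ct}(u)|\le|u|$ and $\operatorname{ct}(D_iu)=0$. Moreover
$$\omega\{x_1,\dots,x_{2r},f_\lambda\}=x_0/f_\lambda,\qquad \operatorname{ct}(x_0/f_\lambda)=1.\tag{8}$$
For the second equality, expand as a geometric series in $x_{2r}$ and take the constant term, then do the same for $x_{2r-1},\dots,x_1$.

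**Lemma 3.** *Let $\mathcal B=\sum_iD_i\bar\Omega$.*

*(i) If $|u_k'/u_k-1|<1$ for all $k$, then $\omega\{u_0',\dots,u_{2r}'\}-\omega\{u_0,\dots,u_{2r}\}\in\mathcal B$.*

*(ii) The constant term vanishes on $\mathcal B\cap\Omega$.*

*Proof.* (i) Changing one entry at a time, it suffices to treat a symbol with an entry $u$ satisfying $|u-1|<1$. The series for $\log u$ converges in a finite extension of the complete field above. The $D_i$ are continuous on that extension, so $D_i\log u=D_iu/u$.

Let $A_i$ be the cofactors of this column. A wedge product of forms $du_k/u_k$ is closed, which says that $\sum_iD_iA_i=0$. So the determinant equals $\sum_iD_i(A_i\log u)$.

(ii) Write $u=\sum D_iu_i$ with the $u_i$ in a finite extension $\Omega'$ of $\Omega$. The trace commutes with each $D_i$, so $[\Omega':\Omega]\,u=\sum D_i\operatorname{Tr}u_i$. This has constant term zero. ∎

The next lemma separates the roots. It requires no bound on their size or on the distances between nearby roots.

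**Lemma 4.** *Let*
$$R(T)=b+\sum_k\frac{b_k}{\alpha_k-T}$$
*have coefficients in $\bar\Omega$ and at most $m$ terms in the sum. Suppose $|R(c)|\le\rho$ for $m+1$ elements $c\in C$ different from all the $\alpha_k$. Let $|\alpha|=1$ and $J=\{k\mid|\alpha_k-\alpha|<1\}$. Then*
$$\Bigl|\sum_{k\in J}b_k/\alpha_k\Bigr|\le\rho.$$

*Proof.* Let $\mathcal O$ be the valuation ring, and write $\|\cdot\|$ for the largest absolute value of a coefficient. Put $Q_1=\prod_{k\in J}(T-\alpha_k)$. Let $Q_2$ be $\prod_{k\notin J}(T-\alpha_k)$, scaled so that $\|Q_2\|=1$.

The polynomial $A=RQ_1Q_2$ has degree at most $m$, and $|A(c)|\le\rho$ at $m+1$ points of $\mathcal O$ with mutual distances one. Lagrange interpolation gives $\|A\|\le\rho$.

Write $\sum_{k\in J}b_k/(\alpha_k-T)=A_1/Q_1$ with $\deg A_1<\deg Q_1$. Then $A-A_1Q_2$ is divisible by $Q_1$. In the residue field, $Q_1$ becomes a power of $T-\bar\alpha$, while $Q_2$ does not vanish at $\bar\alpha$. So $Q_2$ has an inverse modulo $Q_1$, represented by some $B\in\mathcal O[T]$.

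Now $A_1$ is the remainder of $AB$ on division by the monic polynomial $Q_1\in\mathcal O[T]$. Hence $\|A_1\|\le\rho$. Evaluate at $T=0$, where $|Q_1(0)|=1$. ∎

### 3.5 Proof of Theorem 1

Suppose that $m<n$. Let $\tau$ run through all $\kappa$-embeddings $\kappa_j\to\bar\Omega$, for all $j$, and put $e_\tau=e_j$. By (4), $\sum_\tau e_\tau=m$. For a function $\hat u$ regular at $\nu_j$, let $u^\tau$ be the image under $\tau$ of its residue. Each $\tau$ is of one of three types.

- *Infinite:* some $\hat x_i$ has a pole at $\nu_j$.
- *Far:* all $\hat x_i$ are regular, and $\max_i|x_i^\tau-x_i|\ge1$.
- *Near:* all $\hat x_i$ are regular, and $\max_i|x_i^\tau-x_i|<1$.

Let $\mu$ be the sum of $e_\tau$ over the near $\tau$. By (5), $1\le\mu\le m$. We shall show that $n$ divides $\mu$.

*Step 1: choice of $\lambda$.* For an infinite $\tau$, divide $\hat f_\lambda$ by a coordinate $\hat x_i$ with a pole of highest order. The residue is a non-zero polynomial in $\lambda$ of degree at most $2r$. So $\hat f_\lambda$ has a pole for all but at most $2r$ values of $\lambda\in C$.

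For a far $\tau$, divide $\sum_i\lambda^i(x_i^\tau-x_i)$ by a largest difference $x_i^\tau-x_i$ and reduce 2-adically. The elements of $C$ have distinct reductions, so $|f_\lambda^\tau-f_\lambda|\ge1$ for all but at most $2r$ values of $\lambda$.

Since $M>2rm$, some $\lambda$ avoids all these exceptions. Fix it and write $f=f_\lambda$, so that $|f|=1$. Then $\hat f$ has a pole exactly for the infinite $\tau$. Among the others, $|f^\tau-f|<1$ holds exactly for the near $\tau$.

*Step 2: dependence on $c$.* Put
$$\beta_j=\partial_{\nu_j}\{\epsilon,\hat x_1,\dots,\hat x_{2r}\}\in K_{2r}(\kappa_j).$$
At least $M-m\ge m+1$ elements $c\in C$ differ from all the $f^\tau$. For such a $c$, map (6) to $\bar\Omega$ and apply $\omega$. By (K3) the norms become a sum over $\tau$.

If $\tau$ is infinite, then $(\hat f-c)/\hat f$ is a unit with residue one, so its term does not depend on $c$. Otherwise $\hat f-c$ is a unit, and by (K2) the term is
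$$\omega\bigl(\tau(\beta_j)\,\{f^\tau-c\}\bigr)=\frac{b_\tau}{f^\tau-c}.$$
Here $b_\tau$ does not depend on $c$, because $D_ic=0$. By (7) there is thus a constant $b\in\bar\Omega$ with
$$\Bigl|\,b+\sum_{\tau\text{ far or near}}\frac{b_\tau}{f^\tau-c}\Bigr|\le|n|$$
for at least $m+1$ values of $c$. Lemma 4, with $\alpha=f$, gives
$$|S|\le|n|,\qquad\text{where } S:=\sum_{\tau\text{ near}}b_\tau/f^\tau.\tag{9}$$

*Step 3: counting the near roots.* For a near $\tau$ we have $|x_i^\tau|=1$. So the $\hat x_i$ are units at $\nu_j$, and $\tau(\beta_j)=e_\tau\{x_1^\tau,\dots,x_{2r}^\tau\}$. Therefore
$$S=\sum_{\tau\text{ near}}e_\tau\,\omega\{x_1^\tau,\dots,x_{2r}^\tau,f^\tau\}.$$
The Galois group of $\bar\Omega/\Omega$ preserves the absolute value and commutes with the $D_i$. It permutes the terms of this sum, so $S\in\Omega$.

By Lemma 3(i) and (8), $S-\mu x_0/f\in\mathcal B$. By Lemma 3(ii) and (8), $\operatorname{ct}(S)=\mu$. Now (9) gives $|\mu|\le|n|$, which means that $2^r$ divides $\mu$. This contradicts $1\le\mu\le m<2^r$.

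The assertion about estimators follows from Lemma 1. ∎

### 3.6 Consequences

The number of isolated roots of a polynomial system is at most the product of the degrees of its equations. This gives

**Corollary 1.** *For a model as in Theorem 1, any system as in Section 2.1 which yields a consistent estimator has total degree at least $2^r$. If all its equations, including any model constraints, have degree at most two in the unknowns, then at least $r$ of them are quadratic.*

**Corollary 2.** *The variety $Y_r$ is unirational over $\mathbb Q$ of dimension $3r+1$, and over $\mathbb C$ we have $\operatorname{irr}(Y_r\times\mathbb P^a)=2^r$ for every $a\ge0$.*

*Proof.* Unirationality is (2), and forgetting $y$ gives the upper bound.

Let $\mathcal V=Y_r\times\mathbb C^a\subset\mathbb C^d$, and let $\pi:\mathcal V\dashrightarrow\mathbb C^p$ be dominant of degree $m$, written in terms of rational functions on $\mathbb C^d$. Near a general point, $\pi|_{\mathcal V}$ has a holomorphic inverse $\psi$. Let $Z$ be the Zariski closure of the points $(X,\epsilon,\psi(\pi(X)))$, with $X$ in a small ball about that point and $\epsilon$ arbitrary.

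This $Z$ is irreducible. It has degree at most $m$, since a fibre of $\pi|_{\mathcal V}$ contains at most $m$ points where the map is a local isomorphism. It is consistent, since $\psi(\pi(\eta+\epsilon w))\to\eta$ as $\epsilon\to0$, for all $w$ and all $\eta$ in an open piece of $\mathcal V$. Theorem 1 gives $m\ge2^r$. ∎

## 4 Second-order efficiency

We now show that the bound is attained. The argument is the classical approximation of the MLE by finitely many Newton steps (see [15]), carried out in the ambient space before any root is extracted.

Assume that the Fisher metric $\bar G(\eta)$ of the full family is rational in $\eta$, as it is for Gaussian, Poisson and multinomial families. Let $\hat\eta_{\rm ML}(X)$ be the local MLE near a point $\eta^*\in\mathcal M$.

**Proposition 1.** *Let $\pi:\mathcal V\dashrightarrow\mathbb C^p$ be a real rational map of degree $m$ which is regular and a local isomorphism at $\eta^*$. For each $k\ge3$ there is, on a neighbourhood of $\eta^*$, an algebraic estimator of degree at most $m$ which differs from $\hat\eta_{\rm ML}$ by $O_P(N^{-k/2})$. It is second-order efficient after bias correction, and the corrected estimator also has degree at most $m$.*

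*Proof.* Choose real polynomials $P_1,\dots,P_{d-p}$ vanishing on $\mathcal V$, with independent gradients at $\eta^*$. Choose rational vectors $\tilde e_1(\zeta),\dots,\tilde e_p(\zeta)$, regular at $\eta^*$, which span $\bar G(\zeta)\ker dP(\zeta)$ near $\eta^*$. The local MLE solves
$$\Phi(X,\zeta):=\bigl((X-\zeta)^\top\tilde e_j(\zeta),\ P_i(\zeta)\bigr)_{j,i}=0.$$
The matrix $J(X)=\partial_\zeta\Phi(X,\zeta)|_{\zeta=X}$ is invertible at $\eta^*$, because $\bar G$ is positive definite. Define rational maps
$$U_1(X)=X,\qquad U_{k+1}(X)=U_k(X)-J(X)^{-1}\Phi(X,U_k(X)).$$

Put $\rho=\|X-\hat\eta_{\rm ML}(X)\|$. Within distance $O(\rho)$ of $X$ we have $\partial_\zeta\Phi=J(X)+O(\rho)$. By induction, $U_k-\hat\eta_{\rm ML}=O(\rho^k)$.

Extend $\pi$ to a rational map on $\mathbb C^d$ regular at $\eta^*$, and take as the estimate the root near $\eta^*$ of
$$\pi(\zeta)=\pi(U_k(X)),\qquad\zeta\in\mathcal V.\tag{10}$$
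At most $m$ roots are points where $\pi|_{\mathcal V}$ is a local isomorphism, so the degree is at most $m$. The chosen root differs from the MLE by $O(\rho^k)=O_P(N^{-k/2})$.

For $k\ge3$ the two estimators have the same derivatives up to order two along the model. The conditions for second-order efficiency in [12, Section 2.3] involve only these derivatives, and the MLE satisfies them.

Finally, the leading bias in the coordinates $\pi$ is $N^{-1}b(\eta)$, where
$$b=\tfrac12\sum_{i,j}(\bar G^{-1})_{ij}\,\partial_i\partial_j(\pi\circ U_k)$$
is rational. Subtracting $\epsilon^2b(U_k(X))$ from the right-hand side of (10) corrects the bias and leaves the degree bound unchanged. ∎

For a real curve with a rational parametrization, Lüroth's theorem gives a map $\pi$ with $m=1$. This covers the periodic Gaussian model of [12]. For the log marginal model of [12], the map $\pi=(\eta_1,\ \eta_4/\eta_1,\ \eta_5/\eta_2)$ has degree one: it determines $\eta_6/\eta_3$, and the remaining constraints are linear. For $Y_r$ we use the projection which forgets $y$. Together with Theorem 1 this proves

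**Theorem 2.** *Let $\mathcal V$ be birational over $\mathbb R$ to $Y_r\times\mathbb C^a$, and let the Fisher metric be rational. On a sufficiently small neighbourhood of a general point of the model, the least degree of a consistent algebraic estimator and the least degree of a second-order efficient algebraic estimator are both $2^r$.*

## 5 Examples

In this section we place $Y_r$ in two standard exponential families.

### 5.1 Example: nonlinear Gaussian regression

- **Statistical model:** observations $N(\eta,I_{4r+1})$, with $\eta=(x,y,z)$ given by (2) for positive parameters. Here $d=4r+1$ and $p=3r+1$.

- **Estimating equations:** with $(x^\circ,y^\circ,z^\circ)=U_3(X)$, a second-order efficient estimator solves
$$x=x^\circ,\qquad z=z^\circ,\qquad y_i^2=x^\circ_{2i-1}(z_i^\circ)^2+g_i(x^\circ)\quad(i=1,\dots,r).$$
These equations imply the model constraints.

- **Total degree:** there are $r$ quadratic equations and the rest are linear, so the total degree is $2^r$. Both bounds in Corollary 1 are attained.

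- **Other dimensions:** adding free coordinates to the mean gives least degree $2^{\lfloor(p-1)/3\rfloor}$ for every $p\ge4$.

- **A polynomial version:** with one more parameter $t_0$, the mean vector $t_0\prod_i(s_it_i)\cdot(1,x,y,z)$ is polynomial in $3r+2$ parameters. Its variety is birational to $Y_r\times\mathbb C$, so the least degree is again $2^r$.

### 5.2 Example: a log-linear model with linear constraints

- **Cells:** write $\xi=(x,y,z)$. The cells are indexed by the exponent vectors $\alpha$ of the monomial $1$, of the coordinates of $\xi$, and of the monomials occurring in (1).

- **Statistical model:** the multinomial log-linear model $p_\alpha=\xi^\alpha/\sum_\beta\xi^\beta$ with $\xi>0$, subject to $r$ linear constraints. These are obtained from (1) by replacing each $\xi^\alpha$ with $p_\alpha$. Like the log marginal model of [12], it is defined by binomial and linear equations.

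- **Least degree:** the coordinates of $\xi$ are ratios of cell probabilities, so the variety is birational over $\mathbb R$ to $Y_r$. By Theorem 2 the least degree near a general point is $2^r$.

## 6 Discussion

No general method of reducing estimating equations can guarantee fewer than $2^{\lfloor(p-1)/3\rfloor}$ roots on rationally parametrized models of dimension $p\geq4$. The obstruction comes from consistency alone, so giving up efficiency does not remove it. The bound limits methods which find all isolated roots. It is not a lower bound on the time needed to compute one chosen root, which in Section 5.1 requires only $r$ square roots once $U_3(X)$ is known.

The two restrictions in our definition are both needed. If the estimate may leave $\mathcal V$, then $X$ itself is a rational consistent estimator. If the equations may change arbitrarily with $N$, one can insert better and better polynomial approximations of a parameter estimator into (2).

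Our models are designed for the purpose, and the degree of their parametrization is of order $r^24^r$. We do not know whether exponential growth occurs for parametrizations of bounded degree, such as those of latent class models with a fixed number of observed variables. Nor do we know the true growth rate of the worst case in $p$, and in particular whether it can exceed $2^p$.

## Appendix A. Milnor K-theory

References for this section are [14, Sections 1–2] and [10, Chapter 7]. All fields have characteristic zero.

The graded ring $K_*(F)$ is generated by elements $\{u\}$ of degree one, for $u\in F^*$, with relations $\{uv\}=\{u\}+\{v\}$ and $\{u\}\{1-u\}=0$. A product $\{u_1\}\cdots\{u_q\}$ is called a symbol and is written $\{u_1,\dots,u_q\}$. We write $\equiv$ for congruence modulo $nK_*(F)$.

- **(K1)** The ring is graded commutative, and $\{u,u\}=\{u,-1\}$. If $u_1+\dots+u_q=1$, then $\{u_1,\dots,u_q\}=0$. When $F\supset\mathbb C$ we have $\{c\}\equiv0$ for $c\in\mathbb C^*$, so symbols are alternating modulo $n$.

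- **(K2)** A normalized discrete valuation $\nu$ with residue field $k(\nu)$ has a residue map $\partial_\nu:K_{q+1}(F)\to K_q(k(\nu))$. For $v\in F^*$ and units $u,u_1,\dots,u_q$,
$$\partial_\nu\{v,u_1,\dots,u_q\}=\nu(v)\{\bar u_1,\dots,\bar u_q\},\qquad \partial_\nu(\gamma\,\{u\})=\partial_\nu(\gamma)\,\{\bar u\}.$$

- **(K3)** A finite extension $L/F$ has a $K_*(F)$-linear norm $\operatorname{Nm}_{L/F}:K_*(L)\to K_*(F)$. If $F'/F$ is any extension and $L\otimes_FF'=\prod L_i$, the image of $\operatorname{Nm}_{L/F}\gamma$ over $F'$ is $\sum_i\operatorname{Nm}_{L_i/F'}(\gamma_{L_i})$. For a discrete valuation $\nu$ of $F$,
$$\partial_\nu\operatorname{Nm}_{L/F}\gamma=\sum_{\nu'\mid\nu}\operatorname{Nm}_{k(\nu')/k(\nu)}\partial_{\nu'}\gamma.$$

- **(K4)** The residues at the monic irreducible polynomials $P\in F[t]$ give a split exact sequence
$$0\to K_q(F)\to K_q(F(t))\to\bigoplus_PK_{q-1}(F[t]/P)\to0.$$

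For $F\supset\mathbb C$, call a class $\gamma$ *unramified* if $\partial_\nu\gamma\equiv0$ for every discrete valuation $\nu$ trivial on $\mathbb C$. We need the following standard consequence.

**Lemma 5.** *Let $L$ be a finite extension of $F=\mathbb C(t_1,\dots,t_k)$, and let $\gamma\in K_q(L)$ be unramified, with $q\ge1$. Then $\operatorname{Nm}_{L/F}\gamma\equiv0$.*

*Proof.* By (K3) the norm is unramified. We show by induction on $k$ that every unramified class in $K_q(F)$ vanishes modulo $n$. For $k=0$ this is (K1).

Otherwise write $F=F_0(t_k)$. By (K4) the class is congruent to the image of some $\gamma_0\in K_q(F_0)$. A discrete valuation $\nu$ of $F_0$ extends to $F$ with the same value group and residue field $k(\nu)(t_k)$. By (K4) again, $K_*(k(\nu))/n$ injects into $K_*(k(\nu)(t_k))/n$. Hence $\gamma_0$ is unramified, and $\gamma_0\equiv0$. ∎
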